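# Two-sided Delay Constrained Relaying: The Price of Not Knowing the Energy Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a single link, Gursoy and Mitra showed that one offline schedule minimizes every positive, decreasing, strictly convex energy cost, even when packets may be sent neither too late nor too early. This paper determines how much of that cost independence survives on a chain of $H$ hops. We consider offline, first-in first-out, store-and-forward transmission of equal-size packets over identical non-interfering links, with lifetimes that may depend on the packet and the node. We ask by what factor the bandwidth must grow for one schedule to match the original minimum energy under every such cost. In the worst case over instances with any number of packets, the factor is exactly $H$, and a list of any fixed number of schedules does no better. The post-transmission constraint at the destination is responsible: without it the factor is $(1+o(1))\ln H$, and with end-to-end deadlines alone it is below $2$. For the narrower families of power-law costs $\tau^{-p}$, $p\ge1$, and of Shannon costs, the two-sided factor is $\Theta(\sqrt{\log H})$ and $\Theta(\log\log H)$, respectively.

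## I. Introduction

A useful feature of energy-efficient packet scheduling on one link is that the optimal offline schedule does not depend on the energy function. This holds for a common deadline [2], for individual deadlines [3], and for general departure constraints [4]. The transmitter can therefore be scheduled without an accurate model of its code or its amplifier.

Gursoy and Mitra [1] extended this property to *two-sided* constraints. In their model a packet expires if it stays too long at the scheduler (a pre-transmission constraint, or *pre-delay*). It also expires if it reaches the destination too long before it is needed (a post-transmission constraint, or *post-delay*). Their first motivating application is a relay link on which packets have a limited lifetime at every node, and they name multi-hop systems as future work.

Herein, we ask how far their theorem extends to such systems. For a known cost, the multi-hop problem is a convex program, so the issue is cost independence. We measure its failure by the extra bandwidth that one schedule needs in order to compete with the optimal schedules of all costs at once.

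Multi-hop energy minimization has been studied with end-to-end delay constraints [5], with energy harvesting [6], and online with a flow-time objective [7]. Optimal speeds under precedence constraints are known to depend on the power function [8]. Exact cost independence is closely tied to polymatroid structure [9]–[11]. Our measure of approximate independence is the approximate majorization of Goel and Meyerson [12], and lists of solutions are the portfolios of [14]. The general guarantees in [12], [13] are logarithmic in quantities such as the number of variables or the spread of the data. Those quantities are unbounded here even for two hops. We know of no earlier bounds in terms of the hop count alone, nor of a result that separates pre-delays from post-delays in this respect.

For the model of Section II, we prove the following.

1. Under two-sided constraints, the worst-case bandwidth factor is exactly $H$. The lower bound holds even if all packets have the same post-delay. With individual post-delays, it also holds against any fixed number of schedules.
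2. With arbitrary pre-delays but no post-delays, the factor is $(1+o(1))\ln H$. With only end-to-end deadlines, it is at most $2-1/H$.
3. For power-law costs with exponent at least one, the factor is $\Theta(\sqrt{\log H})$. For Shannon costs it is $\Theta(\log\log H)$. Both orders hold with or without post-delays.

Thus the constraint introduced in [1], which does no harm to cost independence on one link, raises its price exponentially on a chain.

Section II gives the model, and Section III recalls the single link and two standard tools. Sections IV, V and VI treat the three results in turn. Section VII concludes, and the longer proofs are in the appendices.

## II. System Model

The nodes are $0,\dots,H$, and hop $h$ leads from node $h-1$ to node $h$. Links do not interfere, and a relay may receive while it transmits. There are $M$ equal-size packets, which reach node $0$ at known times $0\le t_1\le\dots\le t_M$.

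The *transmission* $e=(i,h)$ of packet $i$ on hop $h$ occupies $[s_{i,h},x_{i,h}]$ and has duration $\tau_e=x_{i,h}-s_{i,h}$. With $x_{i,0}=t_i$, the constraints are

$$s_{i,h}\ge x_{i,h-1},\qquad s_{i,h}\ge x_{i-1,h}\quad(i>1),\tag{1}$$

$$x_{i,h}-x_{i,h-1}\le T_{i,h},\tag{2}$$

$$t_R-T_{\mathrm{post},i}\le x_{i,H}\le u_i.\tag{3}$$

Condition (1) is store-and-forward operation in first-in first-out (FIFO) order. In (2), $T_{i,h}\in(0,\infty]$ is the pre-delay at node $h-1$. In (3), $t_R$ is the reference time, $u_i\le t_R$ is an end-to-end deadline, and $T_{\mathrm{post},i}\in(0,\infty]$ is the post-delay. For $H=1$ this is the model of [1], with idling permitted.

A general instance is *two-sided*. It is *one-sided* if all post-delays are infinite, and *end-to-end* if all pre-delays are infinite as well.

Let $P$ be the set of duration vectors $\boldsymbol\tau\ge0$ for which (1)–(3) can be met. A *schedule* is a strictly positive member of $P$, and we assume that one exists. Since $P$ is convex, schedules are dense in it. We write $\boldsymbol\tau(A)=\sum_{e\in A}\tau_e$, and $|\boldsymbol\tau|$ for the sum of all entries.

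**The Cost:** As in [1], a cost $w$ on $(0,\infty)$ is *admissible* if it is positive, decreasing and strictly convex. We call it *regular* if it is also differentiable with $w(0+)=\infty$. All links have the same cost, and the energy is $E_w(\boldsymbol\tau)=\sum_e w(\tau_e)$.

**Definition 1** (*Universal schedule*). A schedule $\boldsymbol\tau$ is *$c$-universal* for a family of costs if
$$E_w(c\boldsymbol\tau)\le E_w(\boldsymbol\tau')$$
for every $w$ in the family and every schedule $\boldsymbol\tau'$. The *universality factor* of a class of $H$-hop instances is the infimum of those $c$ for which every instance in the class has a $c$-universal schedule. Unless stated otherwise, the family consists of all admissible costs.

On a Gaussian channel, the energy of a packet depends on duration and bandwidth through their product. Hence $E_w(c\boldsymbol\tau)$ is the energy of the schedule $\boldsymbol\tau$ with $c$ times the bandwidth. No delay constraint is relaxed. In these terms, [1, Theorem 1] says that the factor is $1$ when $H=1$.

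## III. Cost-Independent Scheduling on a Single Link

For $\theta>0$, let $G_\theta(\boldsymbol\sigma)=\sum_e\min\{\sigma_e,\theta\}$. The following criterion is classical [15].

**Lemma 1.** *For positive vectors $\boldsymbol\sigma,\boldsymbol\sigma'$ of equal length, the following are equivalent:*

1. *$G_\theta(\boldsymbol\sigma)\ge G_\theta(\boldsymbol\sigma')$ for all $\theta>0$.*
2. *$E_w(\boldsymbol\sigma)\le E_w(\boldsymbol\sigma')$ for all admissible $w$.*
3. *The same inequality holds for all regular $w$.*

*Proof.* On a finite set, an admissible cost equals a constant plus a nonnegative combination of the functions $(\theta-\tau)_+=\theta-\min\{\tau,\theta\}$. Conversely, $(\theta-\tau)_+$ is the pointwise limit of the regular costs $\varepsilon\ln(1+e^{(\theta-\tau)/\varepsilon})+\varepsilon/\tau$ as $\varepsilon\to0$. ∎

By density, a $c$-universal schedule satisfies $G_\theta(c\boldsymbol\tau)\ge G_\theta(\boldsymbol\tau')$ for every $\boldsymbol\tau'\in P$, including vectors with zero entries.

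We need the single-link theorem with an added cap on each duration. It is a case of the polymatroid results in [9], [10], and we include a short proof.

**Lemma 2.** *Let $L_i,U_j$ be real and $\gamma_i\in(0,\infty]$. Suppose that*
$$Q=\Big\{\boldsymbol\sigma\ge0:\ \sigma_i\le\gamma_i,\ \ \sum_{k=i}^j\sigma_k\le U_j-L_i\ \text{ for all } i\le j\Big\}$$
*contains a positive vector. Then the minimizer $\boldsymbol\sigma$ of $\sum_k1/\sigma_k$ on $Q$ minimizes every admissible cost among the positive vectors of $Q$.*

*Proof.* Call an index interval tight if its constraint holds with equality. If two tight intervals meet, adding their equalities shows that their union and intersection are tight.

Let $A=\{k:\sigma_k\le\theta\}$, and take $k\in A$ with $\sigma_k<\gamma_k$. Some tight interval contains $k$, since otherwise $\sigma_k$ could be increased. Let $I_k$ be the smallest one. For any other $m\in I_k$, a small amount of time can be moved from $m$ to $k$, so optimality gives $\sigma_m\le\sigma_k$. Thus $I_k\subseteq A$.

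It follows that $A$ is a disjoint union of tight intervals and of indices at their caps. Every $\boldsymbol\sigma'\in Q$ therefore has $\boldsymbol\sigma'(A)\le\boldsymbol\sigma(A)$, and
$$G_\theta(\boldsymbol\sigma')\le\boldsymbol\sigma'(A)+\theta(M-|A|)\le G_\theta(\boldsymbol\sigma).$$
Lemma 1 completes the proof. ∎

*Example 1:* Exact independence already fails for two hops and two packets, both arriving at time $0$ with deadline $1$. For $w(\tau)=\tau^{-p}$, the unique optimum has
$$\tau_{1,2}=\tau_{2,1}=2^{1/(p+1)}\tau_{1,1}=2^{1/(p+1)}\tau_{2,2},$$
which depends on $p$.

Two of our upper bounds use a standard minimax argument.

**Lemma 3.** *Consider a family of regular costs. Suppose that for any $w_1,\dots,w_n$ in the family, any weights $\nu_j>0$, and any schedules $\boldsymbol\tau^1,\dots,\boldsymbol\tau^n$, some schedule $\boldsymbol\tau$ satisfies*
$$\sum_j\nu_jE_{w_j}(c\boldsymbol\tau)\le\sum_j\nu_jE_{w_j}(\boldsymbol\tau^j).\tag{4}$$
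*Then a $c$-universal schedule for the family exists.*

*Proof.* Set $w(0)=\infty$, and fix finitely many pairs $(w_j,\boldsymbol\tau^j)$. Consider the vectors $\boldsymbol\xi\in\mathbb R^n$ for which some $\boldsymbol\tau\in P$ has $\xi_j\ge E_{w_j}(c\boldsymbol\tau)-E_{w_j}(\boldsymbol\tau^j)$ for all $j$. They form a convex, upward closed set, which is closed because $P$ is compact. If this set missed the origin, strict separation would give nonnegative weights contradicting (4). Hence the compact sets $\{\boldsymbol\tau\in P:E_w(c\boldsymbol\tau)\le E_w(\boldsymbol\tau')\}$ have the finite intersection property. ∎

## IV. Universal Scheduling under Two-Sided Constraints

### A. Feasibility

We use the usual graph for scheduling with time lags [16]. Its vertices are the symbols $s_{i,h}$ and $x_{i,h}$, together with an origin $o$ at time $0$. An arc of length $\ell$ requires the time of its head to be at least the time of its tail plus $\ell$. Arcs of length $-\infty$ are omitted.

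| Type | Arc | Length |
|---|---|---|
| transmission | $s_{i,h}\to x_{i,h}$ | $\tau_{i,h}$ |
| forwarding | $x_{i,h-1}\to s_{i,h}$, for $h>1$ | $0$ |
| FIFO | $x_{i-1,h}\to s_{i,h}$, for $i>1$ | $0$ |
| expiry | $x_{i,h}\to x_{i,h-1}$, for $h>1$ | $-T_{i,h}$ |
| arrival | $o\to s_{i,1}$ | $t_i$ |
| post-delay | $o\to x_{i,H}$ | $t_R-T_{\mathrm{post},i}$ |
| exit | $x_{i,1}\to o$ | $-(t_i+T_{i,1})$ |
| exit | $x_{i,H}\to o$ | $-u_i$ |

A system of difference constraints is solvable exactly when no simple cycle has positive length. Given a solution, we may reset each $s_{i,h}$ to $x_{i,h}-\tau_{i,h}$. Identifying a cycle $C$ with its set of transmissions, we obtain
$$P=\{\boldsymbol\tau\ge0:\ \boldsymbol\tau(C)\le d_C\text{ for every simple cycle }C\},\tag{5}$$
where $-d_C$ is the total length of the other arcs of $C$. In particular, decreasing durations preserves feasibility.

Away from $o$, the packet index never decreases. It increases only in steps of one, and each such step is followed by a transmission arc. This has two consequences:

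- A simple cycle avoiding $o$ is a triangle expressing $\tau_{i,h}\le T_{i,h}$.
- The packets with a transmission on a given simple cycle form an interval of indices.

### B. A Schedule with Factor $H$

**Algorithm 1.** For each hop $h$:

1. With all durations set to zero, let $L_i$ be the greatest length of a walk from $o$ to $s_{i,h}$. Let $-U_j$ be the greatest length of a walk from $x_{j,h}$ to $o$.
2. Form the set $Q_h$ of Lemma 2 with $\gamma_i=T_{i,h}$, and find its minimizer $\boldsymbol\sigma^h$.
3. Output $\tau_{i,h}=\sigma^h_i/H$ for all $i$.

**Lemma 4.** *The output of Algorithm 1 is an $H$-universal schedule.*

*Proof.* The hop-$h$ part of any $\boldsymbol\tau'\in P$ lies in $Q_h$. The caps are clear. The interval constraints hold because a closed walk from $o$ to $s_{i,h}$, along hop $h$ to $x_{j,h}$, and back to $o$ has nonpositive length.

Conversely, extend $\boldsymbol\sigma\in Q_h$ by zeros on the other hops. The triangle constraints hold, as do those of cycles with no hop-$h$ transmission. Take a simple cycle through $o$ whose first and last hop-$h$ transmissions belong to packets $i$ and $j$. Between these transmissions, only hop-$h$ transmission arcs can have positive length. The cycle therefore has length at most $L_i+\sum_{k=i}^j\sigma_k-U_j\le0$, so the extension lies in $P$.

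The output is an average of $H$ such extensions and is positive, so it is a schedule. On hop $h$, the vector $H\boldsymbol\tau$ equals $\boldsymbol\sigma^h$. Apply Lemma 2 on each hop and sum. ∎

### C. The Tree Instance

Algorithm 1 makes no attempt to coordinate the hops. The following instance shows that, in the worst case, coordination does not help.

Fix an integer $B\ge2$. Take a complete $B$-ary tree with its root at level $H$ and its leaves at level $1$. Level $h$ has $W_h=B^{H-h}$ vertices, each of which *owns* $n_h=B^{2h-1}$ packets. Number the packets in pre-order, so that those of a vertex precede those of its descendants. The packets of $v$ and its descendants form the *block* of $v$, whose first index is $i(v)$.

A vertex $v$ at level $h$ receives the *slot* $[a_v,a_v+1]$ on hop $h$, where
$$a_v=(h-1)M+i(v)-1.$$
For all packets, put
$$t_i=0,\qquad u_i=t_R=(H-1)M+1,\qquad T_{\mathrm{post},i}=1.$$
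All deliveries thus take place in the slot of the root.

Suppose packet $i$ is owned at level $d$. Its transmissions on hops $h<d$ are *free*, and those on hops $h\ge d$ are *bound*. For $h\ge d$, let $v_h$ be the level-$h$ vertex whose block contains $i$. Set
$$T_{i,h}=a_{v_h}-a_{v_{h-1}}>0\quad(h>d),\qquad T_{i,1}=a_{v_1}+1\quad\text{if }d=1.$$
All other pre-delays are infinite. In terms of the *offsets* $y_{i,h}=x_{i,h}-a_{v_h}$, conditions (2) and (3) read
$$y_{i,d}\ge\dots\ge y_{i,H}\ge0,\qquad y_{i,H}\le1,\qquad y_{i,1}\le1\ \text{ if }d=1.\tag{6}$$

*Example 2:* For $H=2$, the root's $B^3$ packets are followed by $B$ groups of $B$ packets. Suppose the relay spends time $\lambda$ of its slot on the root's packets. Every group is then delivered at offset at least $\lambda$. To avoid expiring at the relay, its first packet must also leave the source at offset at least $\lambda$, which leaves only $1-\lambda$ for the rest of the group. One unit of relay time thus displaces $B$ units of source time. A cost that penalizes only very short transmissions favors $\lambda\approx1$, while a cost that also penalizes longer ones favors $\lambda\approx0$.

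### D. Optimality of the Factor $H$

**Theorem 1.** *For every $H\ge1$, the universality factor of two-sided instances is exactly $H$. More precisely, let $0<c<H$.*

1. *If $(2H+2)/(B-1)<1-c/H$, the tree instance has no $c$-universal schedule.*
2. *For every $K$, there is a two-sided instance with the following property. For any schedules $\boldsymbol\tau^1,\dots,\boldsymbol\tau^K$, some admissible $w$ and some schedule $\boldsymbol\tau'$ satisfy $E_w(\boldsymbol\tau')<\min_gE_w(c\boldsymbol\tau^g)$.*

*Proof.* The upper bound is Lemma 4. For the rest, see Appendix A. ∎

The tree instance is large: excluding $c=H/2$ takes $H^{O(H)}$ packets. Theorem 1 concerns matching the optimal energy, and it does not assert a large energy ratio. Energy ratios are addressed in Section VI.

## V. Universal Scheduling without Post-Delays

In Example 2, one unit of transmission time displaces arbitrarily many others. We now show that without post-delays it displaces at most $H$. This is a continuous analogue of the exchange property of extendible systems [17].

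**Lemma 5.** *In a one-sided instance, let $\boldsymbol\alpha,\boldsymbol\beta\in P$. Then some $0\le\boldsymbol\beta'\le\boldsymbol\beta$ satisfies*
$$|\boldsymbol\beta'|\ge|\boldsymbol\beta|-H|\boldsymbol\alpha|,\qquad\max\{\boldsymbol\alpha,\boldsymbol\beta'\}\in P,$$
*where the maximum is taken entrywise.*

*Proof.* Consider an auxiliary single-server queue in which packet $i$ needs service $S_i=\sum_h\alpha_{i,h}$. Its service starts at $r_i$, where $r_1=t_1$ and $r_i=\max\{t_i,r_{i-1}+S_{i-1}\}$. The set $Z$ of busy times has measure $|\boldsymbol\alpha|$.

Fix start and end times that realize $\boldsymbol\beta$. Let $\beta'_e$ be the length of the part of transmission $e$ that lies outside $Z$. At most $H$ transmissions are in progress at once, which gives the first assertion.

The entrywise maximum satisfies all triangle constraints. Any other simple cycle $C$ starts with an arrival arc $o\to s_{i,1}$, because there are no post-delay arcs. It ends with an exit arc of length $-d$ from some packet $j\ge i$. Thus $d_C=d-t_i+T$, where $T$ is the sum of the lifetimes on its expiry arcs. It suffices to prove $\boldsymbol\alpha(C)+\boldsymbol\beta'(C)\le d_C$.

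Trace the cycle on the time axis, starting at $t_i$, visiting the times fixed for $\boldsymbol\beta$, and ending at $d$. The trace moves left only on expiry arcs, by at most $T$ in total. It therefore moves right by at most $d_C$ in total. Moreover, $\boldsymbol\beta'(C)$ is at most its rightward movement outside $Z$. Put $D=r_j+S_j$.

**Case 1:** The trace reaches $D$. Then it crosses all of $[t_i,D]$ rightwards. This interval contains the service of packets $i,\dots,j$, so
$$\boldsymbol\beta'(C)\le d_C-\sum_{k=i}^jS_k\le d_C-\boldsymbol\alpha(C).$$

**Case 2:** The trace stays below $D$. Let $m$ be the largest index in $(i,j]$ with $r_m=t_m$, or $m=i$ if there is none. Then $[t_m,D]\subseteq Z$. Split the cycle at its first vertex $s_{m,g}$ of packet $m$ into parts $C_1,C_2$, with lifetime sums $T_1,T_2$.

The second part of the trace stays in $[t_m,D]$, so $\boldsymbol\beta'(C_2)=0$. Preceding $C_2$ by the path $o\to s_{m,1}\to\dots\to s_{m,g}$ gives a closed walk. Feasibility of $\boldsymbol\alpha$ then yields $\boldsymbol\alpha(C_2)\le d-t_m+T_2$.

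If $m=i$, the first part has no transmissions. Otherwise, packets $i,\dots,m-1$ are served within $[t_i,t_m]$. In both cases $\boldsymbol\alpha(C_1)\le|Z\cap[t_i,t_m]|$. Measured outside $Z$, the net displacement of the first part is $|[t_i,t_m]\setminus Z|$, so $\boldsymbol\beta'(C_1)\le|[t_i,t_m]\setminus Z|+T_1$. These bounds sum to $d_C$. ∎

The remaining lower bounds use one-sided *batch instances*. All packets arrive at time $0$ and have deadline $t_R$. There are $J$ classes, and class $j$ has $m_j$ batches. Such a batch consists of $N_j$ *ordinary* packets without pre-delays, followed by one *barrier* packet with lifetime $\delta_j>0$ at every relay.

**Lemma 6.** *A batch instance has the following properties.*

1. *Give the ordinary transmissions of class $j$ duration $\sigma_j\ge0$, and its barrier transmissions duration $\delta'_j\in[0,\delta_j]$. This vector lies in $P$ if*
$$\sum_jm_j\big((N_j+H-1)\sigma_j+H\delta'_j\big)\le t_R.$$
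2. *For any schedule, there are $\lambda_j\ge0$ with $\sum_j\lambda_j\le t_R+H\sum_jm_j\delta_j$ such that the ordinary transmissions of class $j$ last at most $N_j\lambda_j$ in total, and its barrier transmissions at most $\lambda_j$.*

*Proof.* For the first part, send the batches one after another. Pipeline the ordinary packets, and then send the barrier without waiting at any relay.

For the second part, let $X_r$ be the time at which the $r$th barrier leaves the source, with $X_0=0$. Every packet of batch $r$, of class $j$, starts no earlier than $X_{r-1}$ and is delivered by $X_r+H\delta_j$. Let $\lambda_j$ be the sum of $X_r-X_{r-1}+H\delta_j$ over the batches of class $j$. ∎

**Theorem 2.** *Let $\ell=\ln(H+1)$. The universality factor of one-sided instances lies between $\ln H-3$ and $\ell+\ln(1+\ell)+2$. The factor of end-to-end instances is at most $2-1/H$.*

*Proof.* See Appendix B. ∎

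## VI. Power-Law and Shannon Costs

A designer may know the form of the cost but not its parameter. Two standard families are the *power laws* $\tau^{-p}$ with $p\ge1$, and the *Shannon costs* $\tau(2^{b/\tau}-1)$ with $b>0$. The first includes the cost $1/\tau$ used in the experiments of [1]. For a power law, bandwidth factor $c$ is the same as energy ratio $c^p$ at the original bandwidth.

**Theorem 3.** *Let $H\ge2$ and $L=\ln(16H^3)$. For both two-sided and one-sided instances, the universality factors $\rho_{\rm pow}$ and $\rho_{\rm Sh}$ of these two families satisfy*
$$\frac1{60}\Big\lfloor\sqrt{\tfrac1{15}\log_2H}\Big\rfloor\le\rho_{\rm pow}\le140(\sqrt L+1),$$
$$\frac1{40}\Big\lfloor\tfrac13\log_2\log_2H\Big\rfloor\le\rho_{\rm Sh}\le140(2\log_2L+3).$$
*The lower bound on $\rho_{\rm pow}$ uses only exponents in $[1,2]$.*

*Proof.* See Appendix C. ∎

In particular, no constant energy ratio can be guaranteed on all chains, even if the exponent is known to lie in $[1,2]$. The constants are not optimized, and the theorem should be read as a statement about growth rates.

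## VII. Conclusions

On $H$ hops, the cost independence of two-sided FIFO scheduling survives with bandwidth factor $H$ and with no smaller factor. Removing the post-delays lowers the factor to about $\ln H$, so the two sides of the delay constraint play different roles on a chain. Restricting the cost to a power law or to the Shannon form lowers it further, although it remains unbounded.

All the lower bounds use packet-dependent lifetimes. The factor remains open when each node applies one lifetime to all packets, as does the exact constant for end-to-end instances.

## Appendix A: Proof of Theorem 1

**Feasible vectors.** In the vectors constructed here, a free transmission $(i,h)$ occupies $[(h-1)M+i-1,\ (h-1)M+i]$, and a bound transmission lies in its slot. Hop $h$ is then active only in $[(h-1)M,hM]$, and its slots and free transmissions appear in packet order. It remains to check (6) and the FIFO order inside each slot.

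Offsets $y_{i,h}=(H-h+i/M)/H$ and bound durations $1/(HM)$ meet these conditions. This gives a schedule $\boldsymbol\tau^\circ$, so the instance is well posed.

For each level $k$, put $\theta_k=1/n_k\le1/B$, and define $\boldsymbol\tau^{(k)}\in P$ as follows.

- On hops $h<k$, bound transmissions have offset $1$ and duration $0$.
- On hops $h>k$, they have offset $0$ and duration $0$.
- On hop $k$, the packets owned by each level-$k$ vertex fill its slot, with duration $\theta_k$ each. The rest of its block has offset $1$ and duration $0$.

If $F$ is the number of free transmissions, then
$$G_{\theta_k}(\boldsymbol\tau^{(k)})=\theta_kF+W_k.\tag{7}$$

**Constraints on an arbitrary schedule $\boldsymbol\tau$.** By (6), all offsets are nonnegative. The last packet of each block is owned by a leaf, so its offsets are at most $1$. By FIFO, all offsets are at most $1$. Hence, on hop $h$, the transmissions of a level-$h$ block other than its first last at most $1$ in total.

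For $v$ at level $h$, let $z_v=y_{i(v),h}$. Let $\lambda_v$ be the total hop-$h$ duration of the packets owned by $v$, excluding the first. For a child $v'$ of $v$, condition (6) and FIFO give
$$z_{v'}=y_{i(v'),h-1}\ge y_{i(v'),h}\ge z_v+\lambda_v.$$
Also $z_{\rm root}\ge0$, and $z_v+\lambda_v\le1$ at each leaf. Thus the $\lambda_v$ sum to at most $1$ along every root-to-leaf path. Let $\bar\lambda_h$ be their average at level $h$. Averaging over the paths gives
$$\sum_{h=1}^H\bar\lambda_h\le1.\tag{8}$$

Fix a level $k$. The free transmissions contribute at most $\theta_kF$ to $G_{\theta_k}(c\boldsymbol\tau)$. The bound transmissions fall into three sets.

- Those on hops $h>k$ contribute at most
$$\sum_{h>k}W_h(c+\theta_k)\le\frac{(c+1)W_k}{B-1}.$$
- Those on hop $k$ whose packets are owned at level $k$ contribute at most $W_k(c\bar\lambda_k+\theta_k)$. They also contribute at most $W_kn_k\theta_k=W_k$.
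- The others belong to packets owned at levels $d<k$. They contribute at most
$$H\theta_k\sum_{d<k}W_dn_d=HW_k\sum_{d<k}B^{d-k}\le\frac{HW_k}{B-1}.$$

Put $\eta=(2H+2)/(B-1)$. Using (7) and $c<H$, we obtain
$$\frac{G_{\theta_k}(c\boldsymbol\tau)-G_{\theta_k}(\boldsymbol\tau^{(k)})}{W_k}\le\min\{c\bar\lambda_k,1\}-1+\eta.\tag{9}$$

**Part 1.** By (8), some level has $\bar\lambda_k\le1/H$. At that level the right side of (9) is negative, so $\boldsymbol\tau$ is not $c$-universal by Lemma 1.

**Part 2.** Choose $B$ with $K\eta<1-c/H$. Place $K$ copies of the tree instance in successive time intervals, each with its own arrival time and delivery window. Scale time in copy $g$ by $\varepsilon^g$. The feasible set is the product of the feasible sets of the copies.

Given $\boldsymbol\tau^1,\dots,\boldsymbol\tau^K$, choose for each $g$ a level $k_g$ at which $\boldsymbol\tau^g$ has $\bar\lambda_{k_g}\le1/H$ in copy $g$, measured in that copy's time unit. On copy $g$, let
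$$\boldsymbol\tau'=\varepsilon^g\big((1-\sqrt\varepsilon)\boldsymbol\tau^{(k_g)}+\sqrt\varepsilon\,\boldsymbol\tau^\circ\big).$$
On the whole instance, define
$$\Gamma(\boldsymbol\tau)=\sum_{g=1}^K\frac{G_{\varepsilon^g\theta_{k_g}}(\boldsymbol\tau)}{\varepsilon^gW_{k_g}}.$$

Consider the $g$th term of $\Gamma(c\boldsymbol\tau)-\Gamma(\boldsymbol\tau')$ for any schedule $\boldsymbol\tau$, as $\varepsilon\to0$ with $B,H,K$ fixed.

- Earlier copies contribute at most $0$, because there every entry of $\boldsymbol\tau'$ exceeds the threshold.
- Later copies contribute $O(\varepsilon)$, because their total duration is $O(\varepsilon^{g+1})$.
- Copy $g$ contributes at most the right side of (9) plus $O(\sqrt\varepsilon)$.

These estimates are uniform over the schedules and levels. The right side of (9) never exceeds $\eta$, and for $\boldsymbol\tau^g$ in copy $g$ it is at most $c/H-1+\eta$. For small $\varepsilon$ and every $g$, therefore,
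$$\Gamma(c\boldsymbol\tau^g)-\Gamma(\boldsymbol\tau')\le c/H-1+K\eta+O(\sqrt\varepsilon)<0.$$
Up to a constant, $-\Gamma$ is the energy of a positive combination of functions $(\theta-\tau)_+$. Approximating it by an admissible cost, as in Lemma 1, preserves these $K$ strict inequalities. ∎

## Appendix B: Proof of Theorem 2

**Upper bound.** Put $K=(H+1)(1+\ell)$ and
$$c=\frac{K\ln K}{K-H-1}=\big(\ell+\ln(1+\ell)\big)\Big(1+\frac1\ell\Big)\le\ell+\ln(1+\ell)+2.$$
By Lemmas 1 and 3, it suffices to verify (4) for regular costs. Let $\boldsymbol\tau$ minimize its left side. Put $g^j_e=-\nu_jw_j'(c\tau_e)$ and $\boldsymbol f=\sum_j\boldsymbol g^j$. First-order optimality gives $\boldsymbol f\cdot\boldsymbol\tau\ge\boldsymbol f\cdot\boldsymbol z$ for all $\boldsymbol z\in P$.

Let $A_1\subset\dots\subset A_r$ be the nonempty sets of the form $\{e:\tau_e\le\theta\}$, and let $R_k=\max_{\boldsymbol z\in P}\boldsymbol z(A_k)>0$. Each $g^j_e$ is a nonnegative, nonincreasing function of $\tau_e$. Hence $\boldsymbol g^j=\sum_k\gamma_{jk}\mathbf 1_{A_k}$ with $\gamma_{jk}\ge0$.

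*Claim:* Some $\boldsymbol z\in P$ has $c\,\boldsymbol f\cdot\boldsymbol z\ge\sum_{j,k}\gamma_{jk}R_k$.

We use a randomly shifted geometric scale, as in [18]. For $U$ uniform on $[0,1)$, consider the numbers $\mu_m=R_1K^{m-1+U}$, $m\ge0$, that are at most $R_r$. For each of them, take the least $k$ with $R_k\ge\mu_m$. Choose $\boldsymbol\beta^m\in P$ supported on $A_k$ with $|\boldsymbol\beta^m|=\mu_m$.

Start from $\boldsymbol z=0$. For $m=0,1,\dots$, apply Lemma 5 to $\boldsymbol z$ and $\boldsymbol\beta^m$, and replace $\boldsymbol z$ by the resulting maximum. Before step $m$ we have $|\boldsymbol z|\le\mu_m/(K-1)$. So the retained part of $\boldsymbol\beta^m$ has total at least $(1-H/(K-1))\mu_m$. No entry of $\boldsymbol z$ ever decreases, so at the end
$$\boldsymbol z(A_k)\ge\Big(1-\frac H{K-1}\Big)\max\{\mu_m:\mu_m\le R_k\}.$$
The maximum has expectation $R_k(1-1/K)/\ln K$, so the right side has expectation $R_k/c$. Weight these inequalities by $\sum_j\gamma_{jk}$ and sum. Some value of $U$ then proves the claim.

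The claim gives $c\,\boldsymbol f\cdot\boldsymbol\tau\ge\sum_j\boldsymbol g^j\cdot\boldsymbol\tau^j$. By convexity,
$$\nu_jE_{w_j}(\boldsymbol\tau^j)\ge\nu_jE_{w_j}(c\boldsymbol\tau)+\boldsymbol g^j\cdot(c\boldsymbol\tau-\boldsymbol\tau^j).$$
Summing over $j$ gives (4).

**Lower bound.** Take a batch instance with $J=H$, $N_j=j$, $m_j=B^{H-j}$, $\delta_j=B^{-H}$ and $t_R=1$. We let $B\to\infty$ with $H$ fixed.

By Lemma 6, we may give the ordinary transmissions of class $k$ duration $\theta=1/(m_k(k+H-1))$, and all others duration zero. This vector has $G_\theta=kH/(k+H-1)$. The classes $j>k$ have only $O(m_k/B)$ transmissions. A $c$-universal schedule therefore satisfies
$$c\sum_{j\le k}(j+1)\lambda_j\ge\frac{kH}{k+H-1}-O(1/B)\qquad(1\le k\le H),$$
where $\sum_j\lambda_j\le1+O(1/B)$.

Divide by $(k+1)(k+2)$ and sum over $k$. The coefficient of each $\lambda_j$ on the left is at most $c$. In the limit,
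$$c\ge\sum_{k=1}^H\Big(1-\frac kH\Big)\frac{k}{(k+1)(k+2)}\ge\sum_{k=1}^H\frac1{k+2}-\frac32\ge\ln H-3.$$

**End-to-end instances.** Apply Lemma 2 with $L_i=t_i$, $U_j=\min_{k\ge j}u_k$ and $\gamma_i=(U_i-t_i)/H$. For any schedule $\boldsymbol\tau'$, the vector of averages $H^{-1}\sum_h\tau'_{i,h}$ lies in $Q$. By Jensen's inequality, the minimizer $\boldsymbol\sigma$ has $H\sum_iw(\sigma_i)\le E_w(\boldsymbol\tau')$.

A simple cycle now runs from some $(i,1)$ to some $(j,H)$. It contains one transmission of each packet $i,\dots,j$, and $H-1$ further transmissions of these packets. We have
$$\sum_{k=i}^j\sigma_k+(H-1)\max_{i\le k\le j}\sigma_k\le(2-1/H)(u_j-t_i).$$
Hence $\tau_{i,h}=\sigma_i/(2-1/H)$ is a schedule, and it is $(2-1/H)$-universal. ∎

## Appendix C: Proof of Theorem 3

### A. Upper Bounds

Subtract from each Shannon cost its limit $b\ln2$ at infinity, which does not affect Definition 1. Every cost in either family is then regular and is a positive sum of monomials $\tau^{-p}$ with $p\ge1$.

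Let $N=\sqrt L+1$ for power laws and $N=2\log_2L+3$ for Shannon costs. We verify (4) with $c=140N$. Define
$$\omega_j(\tau)=\nu_jw_j(c\tau),\qquad\omega=\sum_j\omega_j,\qquad\phi=-\omega',\qquad\pi_j=\omega_j'/\omega',$$
$$V(\tau)=\omega(\tau)+\tau\phi(\tau),\qquad q(\tau)=\tau\phi(\tau)/V(\tau).$$
The $\pi_j$ are positive and sum to one. Because all exponents are at least one, $\omega(\tau)\le\tau\phi(\tau)$, the function $\tau^2\phi(\tau)$ is nonincreasing, and $1/2\le q<1$.

**Step 1: A pointwise inequality.** For a monomial $\psi(\tau)=\gamma\tau^{-p}$ and $r,z,\sigma>0$, the weighted arithmetic–geometric mean inequality gives
$$\psi(z)-r\psi'(\sigma)z\ge(1+p)\psi(\sigma)\,r^{p/(1+p)}.$$
Over all monomials of $\omega$, the weights $(1+p)\psi(\sigma)$ sum to $V(\sigma)$, and the weighted mean of $p/(1+p)$ is $q(\sigma)$. By Jensen's inequality, for all $z_j>0$,
$$\sum_j\omega_j(z_j)+r\phi(\sigma)\sum_j\pi_j(\sigma)z_j\ge V(\sigma)\,r^{q(\sigma)}.\tag{10}$$

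Put $\varrho=\phi(\tau)/\phi(\sigma)$. Taking $z_j=\tau$ and $r=\varrho$ gives $V(\tau)\ge V(\sigma)\varrho^{q(\sigma)}$. By symmetry, $V(\sigma)\ge V(\tau)\varrho^{-q(\tau)}$. Multiplying the two shows that $q$ is nondecreasing as a function of $\phi$.

Call $\sigma$ and $\tau$ *close* if $|q(\sigma)-q(\tau)|\,|\ln\varrho|\le1$. In that case $V(\sigma)\varrho^{q(\sigma)}\ge V(\tau)/\mathrm e$. Taking $r=70\varrho$ in (10) and using $\sqrt{70}>3\mathrm e$, we get
$$\sum_j\omega_j(z_j)+70\,\phi(\tau)\sum_j\pi_j(\sigma)z_j\ge3\tau\phi(\tau).\tag{11}$$

**Step 2: A covering bound.** We claim that any set of durations on which $\ln\phi$ varies by at most $L$ splits into at most $N$ parts, each consisting of mutually close points.

For power laws, this is the square-root estimate familiar from approximating a convex function by tangents [19]. The function $(\ln\phi)/\sqrt L+\sqrt L\,q$ varies by at most $3\sqrt L/2$ on the set. Cut its range into intervals of length $2$. Its two summands move in the same direction, so within one interval the product of their changes is at most $1$.

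For Shannon costs, put $v=1/\tau$. Taylor's formula gives
$$\tau(\mathrm e^{a/\tau}-1)-a=a^2v\int_0^1(1-t)\,\mathrm e^{tav}\,dt.$$
Hence $\omega=v\Psi(v)$, where $\Psi$ is increasing and log-convex. With $\zeta=v\Psi'/\Psi$, we have
$$\phi=v^2\Psi\,(1+\zeta),\qquad q=\frac{1+\zeta}{2+\zeta}.$$
Take $v_1<v_2$. Since $\Psi'/\Psi$ is nondecreasing, $v_2/v_1\le\zeta_2/\zeta_1$ and $\ln(\Psi(v_2)/\Psi(v_1))\le\zeta_2-\zeta_1$. The changes in $\ln\phi$ and $q$ thus satisfy
$$\Delta\ln\phi\le3\ln\frac{\zeta_2}{\zeta_1}+\zeta_2-\zeta_1,\qquad\Delta q=\frac{\zeta_2-\zeta_1}{(2+\zeta_1)(2+\zeta_2)}.$$
If $\zeta_2\le2\zeta_1$, their product is at most $\zeta_1(\zeta_1+3\ln2)/(2+\zeta_1)^2\le1$. So $2\log_2L+1$ parts suffice for $1/L<\zeta<L$. On each of the ranges $\zeta\le1/L$ and $\zeta\ge L$, the value of $q$ varies by at most $1/L$, so one part suffices for each.

**Step 3: Locality of the multipliers.** Let $\boldsymbol\tau$ minimize $E_\omega$ on $P$. Put $f_e=\phi(\tau_e)$ and $\Phi=\sum_ef_e\tau_e$. The optimality conditions for (5) give multipliers $y_C\ge0$, positive only when $\boldsymbol\tau(C)=d_C$, such that $f_e=\sum_{C\ni e}y_C$. Cycles without transmissions are ignored.

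Let $F_i=\max_hf_{i,h}$, and call $(i,h)$ *major* if $f_{i,h}\ge F_i/(4H^2)$. Suppose $e$ is not major, and let $e^*$ attain the maximum for its packet. Then $\tau_e\ge\tau_{e^*}$, so $f_e\tau_e^2\le f_{e^*}\tau_{e^*}^2$. Multiplying by $f_e$ and taking square roots gives $f_e\tau_e\le f_{e^*}\tau_{e^*}/(2H)$. Therefore
$$\sum_{e\text{ major}}f_e\tau_e\ge\tfrac23\Phi.\tag{12}$$

We group cycles by their bottlenecks, an idea used in interval coloring [20]. Let $\beta_C$ be the least $F_i$ among the packets with a transmission on $C$. Fix a packet $i$ and $s>0$. The packets of a cycle form an interval. So a cycle that has a transmission of $i$ and has $\beta_C\le s$ also has a transmission of the nearest packet $k\le i$, or the nearest packet $k\ge i$, with $F_k\le s$. All such cycles thus have total multiplier at most $2Hs$.

Now let $e$ be major, and take $s=f_e/(4H)$. The cycles through $e$ with $\beta_C>s$ have total multiplier at least $f_e/2$. Each of them satisfies
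$$\beta_C/(4H^2)\le f_e\le4H\beta_C.\tag{13}$$
The endpoints of this range have ratio $\mathrm e^L$, whatever the number of packets.

**Step 4: Summation.** For each cycle $C$, apply Step 2 to the durations $\sigma$ with $\phi(\sigma)$ in the range (13). Let $R_C$ contain one point from each part.

For every $\sigma$, the convex combination $\boldsymbol\tau^\sigma=\sum_j\pi_j(\sigma)\boldsymbol\tau^j$ lies in $P$. Put $\mu_e=\inf\{\tau^\sigma_e:\sigma\text{ is close to }\tau_e\}$. By Step 3,
$$\frac12\sum_{e\text{ major}}f_e\mu_e\le\sum_Cy_C\sum_{\sigma\in R_C}\boldsymbol\tau^\sigma(C)\le N\sum_Cy_Cd_C=N\Phi.$$
Apply (11) with $\tau=\tau_e$ and $z_j=\tau^j_e/c$, take the infimum over close $\sigma$, and sum over the major transmissions. With (12), this gives
$$\sum_j\nu_jE_{w_j}(\boldsymbol\tau^j)\ge2\Phi-\frac{140N}{c}\Phi=\Phi\ge E_\omega(\boldsymbol\tau).$$
This is (4), and Lemma 3 gives both upper bounds.

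### B. Lower Bounds

Take a batch instance with $N_j\le H$, $\delta_j=2^{-J}/m_j$ and $t_R=9H$, and suppose it has a $c$-universal schedule. By Lemma 6, $\sum_j\lambda_j\le10H$. So for some class $k$, the ordinary transmissions have mean duration at most $10/(Jm_k)$.

Compare with the durations $\sigma_j=2^{-|j-k|}/m_j$ and $\delta'_j=\delta_j$. They form a schedule by Lemma 6, since $3H\sum_j2^{-|j-k|}\le9H$. By Jensen's inequality, every cost in the family satisfies
$$m_kN_k\,w\Big(\frac{10c}{Jm_k}\Big)\le\sum_jm_j\big(N_jw(\sigma_j)+w(\delta_j)\big).\tag{14}$$
In both cases below, the bound is trivial if $J=0$.

**Power laws.** Let $J=\lfloor\sqrt{(\log_2H)/15}\rfloor$ and
$$m_j=2^{6Jj},\qquad N_j=2^{15J^2+2J-12Jj-3j^2}.$$
Then $4^J\le N_j\le H$. Take $p=1+k/J$ and $D_j=N_jm_j^{p+1}$. Substitution gives $D_j=8^{-(j-k)^2}D_k$. The right side of (14) is at most
$$\sum_jD_j\big(4^{|j-k|}+1\big)\le2D_k\sum_j2^{-|j-k|}\le6D_k.$$
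The left side equals $D_k(J/(10c))^p$. Hence $c\ge J/60$.

**Shannon costs.** Let $J=\lfloor\frac13\log_2\log_2H\rfloor$ and $Y=2^{8^J}\le H$. Put $m_j=2^j$ and $N_j=Y2^{-4^j}$, and take $w(\tau)=\tau(2^{b/\tau}-1)$ with $b=2^k$.

Then $b/\sigma_j=4^{\max\{j,k\}}$ and $b/\delta_j\le8^J$. The right side of (14) is at most
$$\sum_j\big(2^{-|j-k|}Y2^{4^k}+2^{-J}Y\big)\le4Y2^{4^k}.$$
If $c\le J/40$, the left side is at least
$$m_kN_k\,w(2^{-k-2})=\tfrac14Y2^{-4^k}\big(2^{4^{k+1}}-1\big)\ge\tfrac18Y2^{3\cdot4^k}>4Y2^{4^k},$$
a contradiction. Hence $c>J/40$. ∎
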